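\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sspa}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pib}{{\bar\pi^*}}
\newcommand{\sneu}{\tilde s}
\newcommand{\sempty}{S^{\emptyset}}
\newcommand{\rrel}{R^{\mathrm{rel}}}
\newcommand{\efe}{\epsilon_N^{\mathrm{fe}}}
\newcommand{\erd}{\epsilon_N^{\mathrm{rd}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Exponential Asymptotic Optimality in Average-Reward
Restless Bandits without a Global Attractor}
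\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider restless bandits with $N$ arms under the long-run average-reward
criterion. Hong, Xie, Chen and Wang proved that their \emph{two-set policy} has an
$O(\exp(-CN))$ optimality gap under aperiodic-unichain, non-degeneracy and
local-stability assumptions. Their proof builds a Lyapunov function of the arm
states and of two moving sets of arms. We prove the same theorem, for the same
policy and under the same assumptions, without this construction. The main
observation is that the first set grows by itself once it holds a small constant
fraction of the arms, and that until then the second set barely moves. The two sets
can therefore be analyzed one at a time, using a single inequality. The only
probabilistic estimate needed is Hoeffding's inequality. We also give a short,
separate proof of their $\Omega(1/\sqrt N)$ lower bound for regular unstable
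instances.
\end{abstract}

\section{Introduction}

In a restless bandit (RB) \cite{Whi88}, a controller faces $N$ Markov decision
processes, called arms, and must activate a prescribed fraction of them in every
time step. Exact optimization is intractable in general \cite{PT99}. One therefore
looks for efficient policies whose optimality gap, the loss in long-run average
reward per arm, vanishes quickly as $N\to\infty$.

The classical guarantees \cite{WW90,Ver16} assume that the mean-field dynamics of a
priority policy has a global attractor. Gast, Gaujal and Yan \cite{GGY23,GGY24}
showed that a uniform version of this property (UGAP), together with
non-degeneracy, makes the gap exponentially small. Other policies need no attractor
assumption and come with guarantees of order $1/\sqrt N$ \cite{HXCW23,HXCW24a} or
$o(1)$ \cite{Yan24,GA24}. Hong, Xie, Chen and Wang \cite{HXCW24} obtained an
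exponential gap without UGAP. Their two-set policy runs a priority rule on a set
$D_t$ of arms whose state distribution is nearly optimal, and steers a second set
$F_t$ toward the optimal distribution.

The analysis in \cite{HXCW24} derives the expansion of $D_t$ from the convergence
of $F_t$, so it has to follow both sets while they exchange arms. To do so, it
combines two weighted norms into a multivariate Lyapunov function and proves mean
and tail bounds on its drift. It then truncates this function and adds a linear
correction, obtaining a second Lyapunov function with an exponentially small
residual. Is it necessary to follow the two sets together?

\subsection*{Our contributions}

We show that it is not, and obtain a short proof of the main theorem of
\cite{HXCW24}.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Under the aperiodic-unichain, non-degeneracy and local-stability assumptions, the
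long-run average reward of the two-set policy is within $O(\exp(-CN))$ of the
linear programming (LP) upper bound.
\end{theorem*}

The policy measures how close a set of arms is to the optimal distribution by a
number called its slack, and takes $D_t$ to be nearly maximal among sets of
nonnegative slack. We note that maximality forces $D_t$ to spend the slack of
\emph{any} set $G$ on arms outside $G$, whatever the states of those arms. We apply
this inequality twice, over a period in which the transition noise is small.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Seeding} ($G=F_t$). While $D_t$ is tiny, $F_t$ barely changes, so it
mixes and gains slack. Hence $D_t$ cannot stay tiny.
\item \emph{Growth} ($G=D_{t-1}$). Once the first set is not tiny, local stability
gives it a constant amount of slack in every step. Hence it gains a constant
fraction of the arms in every step.
\end{itemize}
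Thus $D_t$ contains all arms after a bounded number of low-noise steps, and so it
contains all arms except with exponentially small probability. The theorem then
follows from a linear recursion for the mean. We need no drift bounds, truncation,
correction term or second weighted norm, and no stationary distribution of the
$N$-armed system. The argument also bounds the expected reward at each fixed time.

The second theorem of \cite{HXCW24} is a lower bound for a class of instances that
violate local stability. For completeness we reprove it too
(Theorem~\ref{thm:lower}); it plays no role in the proof of
Theorem~\ref{thm:main}.

\subsection*{Other related work}

The policy, the two theorems and the preliminary facts in
Section~\ref{sec:policy} are from \cite{HXCW24}, as is the one-step concentration
estimate. We prove all that we use. Our seeding and growth steps descend from the
``sufficient coverage'' and ``almost non-shrinking'' lemmas of that paper. The
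latter uses contraction to show that $D_t$ keeps its arms; what we add is that the
same contraction forces $D_t$ to expand.

The outer scheme, namely Hoeffding's inequality on a time window of bounded length
followed by local linearity, is due to Gast, Gaujal and Yan \cite{GGY23}. There,
convergence within the window is assumed through UGAP. Gast and Narasimha
\cite{GN25} use a similar scheme for model predictive control, under additional
uniqueness assumptions and with an additive planning error. A well-distributed part
of the population that absorbs the rest also appears in the fluid arguments of
\cite{Yan24,GA24}. Testing maximality by adding an arm and using a Lipschitz bound
appears in \cite{ZHW25}. More recently, the two-set policy has been extended to
weakly coupled MDPs \cite{HZXCW26} and analyzed in a learning setting by Lyapunov
drift \cite{WZWX26}. We know of no earlier proof of Theorem~\ref{thm:main} that
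avoids the Lyapunov construction.

\subsection*{Paper organization}

Sections~\ref{sec:setup} and~\ref{sec:policy} recall the model, the assumptions and
the policy. Section~\ref{sec:results} states the results.
Section~\ref{sec:analysis} proves the exponential bound, Section~\ref{sec:lower}
proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Problem setup}\label{sec:setup}

There are $N$ identical arms, indexed by $[N]=\{1,\dots,N\}$, with a finite state
space $\sspa$ and actions $1$ (active) and $0$ (passive). An arm in state $s$ that
takes action $a$ earns $r(s,a)$ and moves to $s'$ with probability $P(s,a,s')$.
Given the past and the current actions, the arms move independently. We write
$\bm S_t=(S_t(i))_{i\in[N]}$ and $\bm A_t=(A_t(i))_{i\in[N]}$ for the states and
actions at time $t$. A policy $\pi$ may use the history and randomness, and must
activate exactly $\alpha N$ arms at each time. Here $\alpha\in(0,1)$ is fixed and
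$\alpha N$ is an integer.

\paragraph{Scaled counts.}
For $D\subseteq[N]$, let $m(D)=|D|/N$, and define row vectors $X_t(D)$ and $Y_t(D)$
by
\[
X_t(D,s)=\frac1N\sum_{i\in D}\one\{S_t(i)=s\},\qquad
Y_t(D,s,a)=\frac1N\sum_{i\in D}\one\{S_t(i)=s,\ A_t(i)=a\}.
\]
Put $Y_t=Y_t([N])$. We regard $P$ as a matrix and $r$ as a column vector, both with
rows indexed by pairs $(s,a)$. The reward per arm at time $t$ is then $Y_tr$, and
$X_{t+1}(D)$ has mean $Y_t(D)P$ given the past and the current actions.

\paragraph{Objective.}
Let $R^-(\pi,\bm S_0)$ and $R^+(\pi,\bm S_0)$ be the lower and upper limits of
$\frac1T\sum_{t<T}\E[Y_tr]$ as $T\to\infty$. The optimality gap of $\pi$ is
$\sup_{\pi'}R^-(\pi',\bm S_0)-R^-(\pi,\bm S_0)$.

\paragraph{Additional notation.}
We write $e_s$ for the unit row vector at $s$, $\one$ for the all-one row vector,
and $\triangle$ for symmetric difference. Constants hidden in $O(\cdot)$, and the
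thresholds meant by ``large $N$'', do not depend on the time, the initial state,
the sample path or the set of arms considered.

\section{Two-Set Policy}\label{sec:policy}

This section restates the construction of \cite{HXCW24}. Our $D_t$ and $F_t$ are
called $D_t^{\mathrm{LP}}$ and $D_t^{\pib}$ there.

\subsection{LP relaxation}

Let $\rrel$ be the optimal value of the following program over probability vectors
$y$ on $\sspa\times\{0,1\}$:
\begin{equation}\label{eq:lp}\tag{LP}
\text{maximize } yr\quad\text{subject to}\quad
\sum_{s}y(s,1)=\alpha,\qquad (yP)(s)=y(s,0)+y(s,1)\quad\forall s\in\sspa.
\end{equation}
Under any policy, every limit point of $\frac1T\sum_{t<T}\E Y_t$ is feasible,
because $\E[Y_t]P$ is the state marginal of $\E Y_{t+1}$. Hence the optimality gap
is at most $\rrel-R^-(\pi,\bm S_0)$.

Fix an optimal solution $y^*$. Let $\mu^*=y^*P$ be its state marginal and
$\sempty=\{s:\mu^*(s)=0\}$. The optimal single-armed policy is
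$\pib(a|s)=y^*(s,a)/\mu^*(s)$, with $\pib(a|s)=1/2$ for $s\in\sempty$. Its
transition matrix is $P_\pib(s,s')=\sum_a\pib(a|s)P(s,a,s')$. With
$c=(\pib(1|s))_{s\in\sspa}$, we have $\mu^*P_\pib=\mu^*$ and $\mu^*c^\top=\alpha$.

\begin{assumption}[Aperiodic unichain]\label{as:mix}
The eigenvalue $1$ of $P_\pib$ is simple, and every other eigenvalue lies in the
open unit disk. Equivalently, $P_\pib^k\to\one^\top\mu^*$ as $k\to\infty$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
Exactly one state $\sneu$, called neutral, has $y^*(\sneu,0)>0$ and
$y^*(\sneu,1)>0$.
\end{assumption}

Given Assumption~\ref{as:nondeg}, write $P_a(\sneu)=(P(\sneu,a,s))_{s\in\sspa}$ and
\begin{equation}\label{eq:phi}
\Phi=P_\pib-(c-\alpha\one)^\top\big(P_1(\sneu)-P_0(\sneu)\big)-\one^\top\mu^*.
\end{equation}

\begin{assumption}[Local stability]\label{as:stable}
Every eigenvalue of $\Phi$ lies in the open unit disk.
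\end{assumption}

The policy is defined in terms of the norm $\norm v=(vUv^\top)^{1/2}$, where
$U=\sum_{k\ge0}\Phi^k(\Phi^\top)^k$ converges by Assumption~\ref{as:stable}. Since
$U=I+\Phi U\Phi^\top$, we have $\norm{v\Phi}^2=\norm v^2-\norm v_2^2$. So, with
$\lambda_U\ge1$ the largest eigenvalue of $U$,
\begin{equation}\label{eq:contract}
\norm{v\Phi}\le\rho\norm v,\qquad \rho=1-\frac1{2\lambda_U}\in(0,1).
\end{equation}
The \emph{deviation} of a set $D$ of arms is
\[
z_t(D)=X_t(D)-m(D)\mu^*=\frac1N\sum_{i\in D}\big(e_{S_t(i)}-\mu^*\big),
\qquad z_t=z_t([N]).
\]
Its entries sum to zero. Put $\kappa=2\lambda_U^{1/2}$. Then
$\norm v\le\frac\kappa2\norm v_1$ for all $v$, so $\norm{e_s-\mu^*}\le\kappa$ and
\begin{equation}\label{eq:lip}
\norm{z_t(D)-z_t(D')}\le\kappa\,m(D\triangle D')\qquad\forall D,D'\subseteq[N].
\end{equation}

\subsection{The two subroutines}

A \emph{rounding} of a number $u$ is a fresh random variable with values in
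$\{\lfloor u\rfloor,\lceil u\rceil\}$ and mean $u$. We write $\E_t$ for expectation
given everything that precedes the roundings at time $t$. Each subroutine acts on a
set $D$ with $n(s)$ arms in state $s$, and does nothing if $D$ is empty.

\emph{Fixed-Ratio Control} activates a rounding of $c(s)n(s)$ arms in each state
$s$.

\emph{LP-Priority} does the same in each state $s\ne\sneu$. It then activates as
many neutral arms as are needed to bring the total to a rounding of $\alpha|D|$.
With $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$, it requires
\begin{equation}\label{eq:cond}
\alpha_a|D|-\sum_{s\ne\sneu}\pib(a|s)\,n(s)\ \ge\ |\sempty|+1\qquad(a=0,1).
\end{equation}
The left side is the mean number of neutral arms that are to take action $a$. At
most $|\sempty|+1$ non-integers are rounded, so \eqref{eq:cond} makes the last step
possible.

\begin{lemma}[Linearity]\label{lem:linear}
Under Assumption~\ref{as:nondeg}, define a matrix $\Lambda$ by
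\[
(v\Lambda)(s,a)=v(s)\,\pib(a|s)+(1-2a)\,\one\{s=\sneu\}\,vc^\top .
\]
If $D$ follows LP-Priority at time $t$, then
$\E_tY_t(D)=m(D)y^*+z_t(D)\Lambda$. Moreover, $v\Lambda P=v\Phi$ whenever
$v\one^\top=0$.
\end{lemma}

\begin{proof}
Under Fixed-Ratio Control, $Y_t(D,s,a)$ would have mean
$m(D)y^*(s,a)+z_t(D,s)\pib(a|s)$, and the mean active mass would exceed
$\alpha m(D)$ by $z_t(D)c^\top$. In the mean, LP-Priority differs only by moving
this signed amount from $(\sneu,1)$ to $(\sneu,0)$. This gives the first claim. For
the second, compare $v\Lambda P=vP_\pib-vc^\top(P_1(\sneu)-P_0(\sneu))$ with
\eqref{eq:phi}.
\end{proof}

\subsection{Constructing the policy}

The policy has parameters $\eta>0$, $\efe$ and $\erd\ge0$. The \emph{slack} of a
set $D$ at time $t$ is
\[
\delta_t(D)=\eta\,m(D)-\norm{z_t(D)}-\efe .
\]
The pair $(\eta,\efe)$ is \emph{feasibility ensuring} if nonnegative slack always
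implies \eqref{eq:cond}. The left side of \eqref{eq:cond} is at least
$N\big(y^*(\sneu,a)m(D)-\norm{z_t(D)}_1\big)$, and
$\norm v_1\le|\sspa|^{1/2}\norm v$. So one such pair is
$\eta=|\sspa|^{-1/2}\min_ay^*(\sneu,a)$ and $\efe=|\sspa|^{-1/2}(|\sempty|+1)/N$.

\begin{definition}\label{def:max}
A set $D$ is \emph{$\erd$-maximal feasible} at time $t$ if (i) $\delta_t(D)\ge0$ or
$D=\emptyset$, and (ii) every $D'\supseteq D$ with $m(D')>m(D)+\erd$ has
$\delta_t(D')<\erd$.
\end{definition}

The \emph{two-set policy} uses a feasibility-ensuring pair. Let
$\beta=\min(\alpha,1-\alpha)$ and $D_{-1}=F_{-1}=\emptyset$. At each time $t\ge0$
it does the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item\label{p:D} If $\delta_t([N])\ge0$, set $D_t=[N]$. Otherwise choose any
$\erd$-maximal feasible set $D_t$, subject to $D_t\supseteq D_{t-1}$ if
$\delta_t(D_{t-1})\ge0$.
\item\label{p:F} Choose any $F_t\subseteq[N]\setminus D_t$ of size
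$\lfloor\beta(N-|D_t|)\rfloor$ that contains, or is contained in,
$F_{t-1}\setminus D_t$.
\item\label{p:A} Run LP-Priority on $D_t$ and Fixed-Ratio Control on $F_t$. Give
the other arms any actions that bring the number of active arms to $\alpha N$.
\end{enumerate}
Step~\ref{p:A} can always be completed. Indeed, let $n=N-|D_t|$. After LP-Priority
has run, the budget calls for at least $\lfloor\alpha n\rfloor$ active arms and at
least $\lfloor(1-\alpha)n\rfloor$ passive arms outside $D_t$, and both numbers are
at least $|F_t|$. The free choices in \ref{p:D}--\ref{p:A} may depend on the
history in any way.

\section{Main results}\label{sec:results}

\subsection{Optimality guarantee}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mix}--\ref{as:stable} hold, and let $\pi$ be a two-set
policy whose parameters satisfy $\eta=\Theta(1)$, $\efe=O(1/N)$ and $\erd=O(1/N)$,
with $(\eta,\efe)$ feasibility ensuring. There are constants $K,C>0$ such that, for
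all $N$, all $\bm S_0$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\big|\rrel-\E[Y_tr]\big|\le K\big(\rho^t+e^{-CN}\big).
\end{equation}
In particular, $\rrel-R^-(\pi,\bm S_0)\le Ke^{-CN}$.
\end{theorem}

The last assertion, obtained by averaging \eqref{eq:main} over $t$, is Theorem~1 of
\cite{HXCW24}.

\subsection{Lower bound without local stability}

\begin{definition}[Regular unstable RBs \cite{HXCW24}]\label{def:unstable}
An RB is \emph{regular unstable} if Assumptions~\ref{as:mix} and~\ref{as:nondeg}
hold together with the following conditions.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item\label{u:unique} The solution $y^*$ is the only optimum of \eqref{eq:lp}, and
$\sempty=\emptyset$.
\item\label{u:hyp} Some eigenvalue of $\Phi$ lies outside the unit circle, and none
lies on it.
\item\label{u:noise} There are $\eta',K_{\mathrm{noise}}>0$ such that, for every
$\xi$ with $\norm\xi_2=1$ and $\mu^*\xi^\top=0$, and for large $N$,
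\[
\E\big[\,|(z_{t+1}-z_t\Phi)\xi^\top|\ \big|\ \bm S_t,\bm A_t\big]
\ge K_{\mathrm{noise}}/\sqrt N
\]
whenever $\norm{z_t}_1\le\eta'$ and $\bm A_t$ follows LP-Priority on $[N]$.
\end{enumerate}
\end{definition}

\begin{theorem}[Theorem 2 of \cite{HXCW24}]\label{thm:lower}
In a regular unstable RB, $\rrel-R^+(\pi,\bm S_0)=\Omega(1/\sqrt N)$, uniformly
over policies $\pi$ and initial states $\bm S_0$.
\end{theorem}

\section{Analysis of the policy (Proof of Theorem~\ref{thm:main})}
\label{sec:analysis}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section. We
state two lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Two key lemmas}

Call step $t$ \emph{$\eps$-quiet} if
\begin{equation}\label{eq:quiet}
\norm{z_{t+1}(D_t)-z_t(D_t)\Phi}\le\eps
\qquad\text{and}\qquad
\norm{z_{t+1}(F_t)-z_t(F_t)P_\pib}\le\eps .
\end{equation}

\begin{lemma}[Concentration]\label{lem:quiet}
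For every $\eps>0$ there is $C>0$ such that, for large $N$, each step fails to be
$\eps$-quiet with probability at most $4|\sspa|e^{-CN}$.
\end{lemma}

\begin{lemma}[Full coverage]\label{lem:cover}
There are $\eps>0$ and an integer $\tau$, both independent of $N$, such that the
following holds on every sample path for large $N$. If steps $t-\tau,\dots,t-1$ are
$\eps$-quiet, then $D_t=[N]$.
\end{lemma}

\subsection{Exponential optimality gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps,\tau$ from Lemma~\ref{lem:cover} and then $C$ from
Lemma~\ref{lem:quiet}. Rewards are bounded, so by enlarging $K$ we may assume that
$N$ is large and $t\ge\tau$. A union bound gives
\[
\Prob(D_t\ne[N])\le4|\sspa|\tau e^{-CN}.
\]
The random vector $\E_tY_t-y^*-z_t\Lambda$ is bounded by a constant, and by
Lemma~\ref{lem:linear} it vanishes when $D_t=[N]$. Therefore
\begin{equation}\label{eq:mean}
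\E Y_t=y^*+(\E z_t)\Lambda+O(e^{-CN}).
\end{equation}
Multiplying \eqref{eq:mean} by $P$ and subtracting $\mu^*$ gives
$\E z_{t+1}=(\E z_t)\Phi+O(e^{-CN})$. Iterating from time $\tau$ with
\eqref{eq:contract}, we get $\norm{\E z_t}\le\kappa\rho^{t-\tau}+O(e^{-CN})$. Now
multiply \eqref{eq:mean} by $r$ and use $y^*r=\rrel$ to obtain \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quiet}}

\begin{proof}
Let $G$ be $D_t$ or $F_t$. The corresponding difference in \eqref{eq:quiet} equals
$X_{t+1}(G)-\E_t[Y_t(G)]P$. For $D_t$ this is Lemma~\ref{lem:linear}, and for $F_t$
it follows from $\E_t[Y_t(F_t)]P=X_t(F_t)P_\pib$. Rounding keeps each entry of
$Y_t(G)$ within $|\sspa|/N$ of its conditional mean, so the difference is
$w+O(1/N)$, where $w=X_{t+1}(G)-Y_t(G)P$.

Given the past and the current actions, $Nw(s)$ is a centered sum of at most $N$
independent indicators. By Hoeffding's inequality \cite{Hoe63}, such a sum exceeds
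$Nu$ in absolute value with probability at most $2e^{-2Nu^2}$. Take
$u=\eps/(\kappa|\sspa|)$ and $C=2u^2$. Outside an event of probability at most
$4|\sspa|e^{-CN}$, both choices of $G$ have
$\norm w\le\frac\kappa2|\sspa|u=\eps/2$, which gives \eqref{eq:quiet} for large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
\textbf{The maximality inequality.} We claim that if $D_t\ne[N]$, then
\begin{equation}\label{eq:key}
\delta_t(G)\le\kappa\,m(D_t\setminus G)+O(1/N)\qquad\text{for every }G\subseteq[N].
\end{equation}
Form $G'$ by adding $\lfloor N\erd\rfloor+1$ further arms to $D_t\cup G$, or all
remaining arms if there are fewer. Then $\delta_t(G')<\erd$: this follows from
\ref{p:D} if $G'=[N]$, and from Definition~\ref{def:max}(ii) otherwise. Since
$G\subseteq G'$, \eqref{eq:lip} gives
\[
\delta_t(G)\le\delta_t(G')+\kappa\,m(G'\setminus G)
\le\erd+\kappa\big(m(D_t\setminus G)+\erd+1/N\big),
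\]
which proves \eqref{eq:key}.

\medskip\noindent
\textbf{Constants.} Let $\eta_0>0$ be a lower bound for $\eta$ that does not depend
on $N$, and put $\gamma=\eta_0\beta/6$. By Assumption~\ref{as:mix}, there is
$L\ge1$ with $\norm{(e_s-\mu^*)P_\pib^L}\le\gamma$ for all $s$. Let $M$ be the sum
of the operator norms, for $\norm\cdot$, of the maps $v\mapsto vP_\pib^k$ with
$0\le k<L$. Choose $\theta\in(0,1/2]$ so small that
\begin{equation}\label{eq:const}
M(\eps+4\kappa\theta)+\kappa\theta\le\gamma,
\qquad\text{where }\eps=(1-\rho)\eta_0\theta/3 .
\end{equation}

\medskip\noindent
\textbf{Seeding.} \emph{If steps $t_0,\dots,t_0+L-1$ are $\eps$-quiet, then
$m(D_t)\ge\theta$ for some $t\in[t_0,t_0+L]$.}

Suppose not, and put $b=\lfloor\beta N\rfloor$. Throughout this period,
$b-\theta N\le|F_t|\le b$. By \ref{p:F}, for $t_0\le t<t_0+L$ the set
$F_t\cap F_{t+1}$ contains $F_{t+1}$ or $F_t\setminus D_{t+1}$, so it has at least
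$b-2\theta N$ elements. Hence $m(F_t\triangle F_{t+1})\le4\theta$, and
\eqref{eq:lip} and \eqref{eq:quiet} give
\[
\norm{z_{t+1}(F_{t+1})-z_t(F_t)P_\pib}\le\eps+4\kappa\theta .
\]
Unroll this recursion up to $t_1=t_0+L$. By the choice of $L$ and \eqref{eq:const},
\[
\norm{z_{t_1}(F_{t_1})}\le\norm{z_{t_0}(F_{t_0})P_\pib^L}+M(\eps+4\kappa\theta)
\le2\gamma-\kappa\theta .
\]
Also $\eta\,m(F_{t_1})\ge\eta_0(\beta/2-1/N)=3\gamma-O(1/N)$. Thus
$\delta_{t_1}(F_{t_1})\ge\gamma+\kappa\theta-O(1/N)$. But \eqref{eq:key} gives
$\delta_{t_1}(F_{t_1})\le\kappa\theta+O(1/N)$, a contradiction for large $N$.

\medskip\noindent
\textbf{Growth.} \emph{If $m(D_t)\ge\theta$ and step $t$ is $\eps$-quiet, then
$m(D_{t+1})\ge\min\{1,\ m(D_t)+\eps/\kappa\}$.}

Since $D_t$ is nonempty, $\delta_t(D_t)\ge0$. By \eqref{eq:contract} and
\eqref{eq:quiet}, $\norm{z_{t+1}(D_t)}\le\rho\big(\eta\,m(D_t)-\efe\big)+\eps$.
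Therefore
\[
\delta_{t+1}(D_t)\ge(1-\rho)\eta\,m(D_t)-\eps-O(1/N)\ge2\eps-O(1/N).
\]
For large $N$ this is nonnegative, so $D_{t+1}\supseteq D_t$ by \ref{p:D}. If
$D_{t+1}\ne[N]$, then \eqref{eq:key} at time $t+1$ with $G=D_t$ gives
$\kappa\,m(D_{t+1}\setminus D_t)\ge2\eps-O(1/N)\ge\eps$, as claimed.

\medskip
Take $\tau=L+\lceil\kappa/\eps\rceil$. In a run of $\tau$ quiet steps, $m(D_t)$
reaches $\theta$ within the first $L$ steps. It then rises by at least
$\eps/\kappa$ per step until it equals $1$, and stays at $1$ to the end of the run.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{sec:lower}

From \cite{HXCW24} we take the count of actions that depart from $y^*$, the
splitting into stable and unstable directions, and the coupling with LP-Priority.
We average over time before combining the estimates. This removes their auxiliary
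subset of arms, their case analysis and their combined Lyapunov function.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $K$ denotes a constant that depends only on the instance and may change from
line to line. Let $d(y)$ be the sum of $y(s,a)$ over the pairs with $y^*(s,a)=0$,
and put $d_t=d(Y_t)$. Fix a large $N$. Choose horizons $T\to\infty$ along which the
average reward tends to $R^+=R^+(\pi,\bm S_0)$ and the time-averaged law of $Y_t$
converges; this is possible because $Y_t$ takes finitely many values. For a
quantity $f_t=f(Y_t)$, let $\langle f\rangle$ be the limit of
$\frac1T\sum_{t<T}\E f_t$ along these horizons.

\medskip\noindent
\textbf{Departures cost reward.} By \ref{u:unique}, the affine inequality
$d(y)\le K(\rrel-yr)$ holds at each of the finitely many vertices of
\eqref{eq:lp}, hence at every feasible point. Taking $y=\langle Y\rangle$ gives
$\langle d\rangle\le K(\rrel-R^+)$. It remains to show
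$\langle d\rangle=\Omega(N^{-1/2})$.

\medskip\noindent
\textbf{Departures control the deviation.} The vectors $Y_t$ and $y^*+z_t\Lambda$
have the same state marginal and the same active mass. Since $\pib$ is
deterministic outside $\sneu$, their $\ell_1$ distance is $2d_t$ on the non-neutral
states, and hence at most $2d_t$ on $\sneu$. By Lemma~\ref{lem:linear}, the
conditional mean $Y_tP-\mu^*$ of $z_{t+1}$ is thus within $4d_t$ of $z_t\Phi$ in
$\ell_1$. Each coordinate of $z_{t+1}$ has conditional variance at most $1/N$.

By \ref{u:hyp}, $\mathbb R^{\sspa}=V^+\oplus V^-$, where $V^+\ne\{0\}$ and $V^-$ are
the invariant subspaces of $v\mapsto v\Phi$ for the eigenvalues outside and inside
the unit circle. Write $v=v^++v^-$ accordingly. The construction leading to
\eqref{eq:contract}, applied to the inverse map on $V^+$ and to the map itself on
$V^-$, gives a norm $\norm\cdot_*$ and $\sigma>0$ with
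$\norm{v^+\Phi}_*\ge(1+\sigma)\norm{v^+}_*$ and
$\norm{v^-\Phi}_*\le(1-\sigma)\norm{v^-}_*$. Jensen's inequality and the triangle
inequality yield, respectively,
\begin{align*}
\E\norm{z_{t+1}^+}_*&\ge(1+\sigma)\,\E\norm{z_t^+}_*-K\,\E d_t,\\
\E\norm{z_{t+1}^-}_*&\le(1-\sigma)\,\E\norm{z_t^-}_*+K\,\E d_t+KN^{-1/2}.
\end{align*}
Averaging over time, we obtain
\begin{equation}\label{eq:avg}
\langle\norm{z^+}_*\rangle\le K\langle d\rangle,\qquad
\langle\norm z_1\rangle\le K\big(\langle d\rangle+N^{-1/2}\big).
\end{equation}

\medskip\noindent
\textbf{Noise forces departures.} Choose a Euclidean unit vector $\xi$ orthogonal
to $V^-$. Since $\mu^*\Phi=0$, we have $\mu^*\in V^-$, so \ref{u:noise} applies to
$\xi$. We may assume $\eta'\le\frac12\min_ay^*(\sneu,a)$, so that \eqref{eq:cond}
holds for $[N]$ whenever $\norm{z_t}_1\le\eta'$. On this event, switch the $Nd_t$
actions counted by $d_t$, and then switch at most $Nd_t$ neutral actions to restore
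the budget. The result follows LP-Priority. Couple the two transitions so that arms
with unchanged actions move identically. The two values of $z_{t+1}\xi^\top$ then
differ by at most $4d_t$. By \ref{u:noise} and Markov's inequality,
\[
\E\big|(z_{t+1}-z_t\Phi)\xi^\top\big|+4\,\E d_t
\ \ge\ \frac{K_{\mathrm{noise}}}{\sqrt N}
\Big(1-\frac{\E\norm{z_t}_1}{\eta'}\Big).
\]
By the choice of $\xi$, the first term is at most
$K\,\E\big[\norm{z_{t+1}^+}_*+\norm{z_t^+}_*\big]$. Averaging over time and using
\eqref{eq:avg} gives
$K\langle d\rangle\ge N^{-1/2}\big(1-K\langle d\rangle-KN^{-1/2}\big)$. Hence
$\langle d\rangle=\Omega(N^{-1/2})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reduced the exponential optimality of the two-set policy to a deterministic
fact: a bounded run of quiet steps puts every arm under LP-Priority. In this proof,
mixing seeds the set $D_t$, local stability makes it grow and contracts the mean
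deviation, and non-degeneracy makes the dynamics linear once $D_t=[N]$. The
exponent $C=2\eps^2/(\kappa|\sspa|)^2$ is explicit, but we have not tried to
optimize it and do not claim that it improves on the one in \cite{HXCW24}.

\end{document}
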